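# A Short Proof of Matsushima's Theorem on Learning and Strength of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsushima (1998b) studies a decision maker who repeatedly chooses between a safe action and an uncertain one, and whose willingness to experiment follows a Markov chain between two reflecting barriers. Let the barriers recede to $-\infty$ and $+\infty$. Let the distribution $F$ of the context have full support on the integers, with $F(c-1)/F(c)\to\beta>0$ as $c\to-\infty$. His main theorem states that learning is then efficient if and only if either $\beta=1$ or the share of positive states of mind tends to one. We prove the whole theorem from two elementary inequalities and dominated convergence for series. The same method characterizes efficiency without the assumption on the ratio $F(c-1)/F(c)$.

**JEL Classification Numbers:** D80, D81, D83.

**Key Words:** Bandit Problem, Adaptive Learning, Strength of Confidence, Reflecting Barriers.

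# 1. Introduction

This paper gives a short proof of the main theorem of Matsushima (1998b). In his model, a decision maker tries an uncertain action whenever the social atmosphere is favorable enough for her current state of mind. A success raises the state and a failure lowers it, within two barriers. She never stops experimenting, but she may spend nearly all her time in pessimistic states where experiments are rare.

The theorem says when this failure is avoided as both barriers recede. It involves two indices: $\beta$ measures the thickness of the favorable tail of the atmosphere, and $\gamma$, the strength of confidence, is the limiting share of positive states. Provided that $\beta$ exists and is positive, learning is efficient exactly when $\beta=1$ or $\gamma=1$.

The original proof passes through six lemmas. Four of them divide the states into low, medium and high regions and compare the stationary probabilities of these regions in pairs. Our proof needs no such division. The probability of being in a given state *and* experimenting is a geometric sequence in the state. Bounding this sequence at the lower barrier shows when the safe action prevails. Bounding it at the upper barrier shows when the uncertain action prevails, and a single dominating series serves for both $\beta=1$ and $\gamma=1$.

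The argument also covers two cases that the original does not. First, it does not require the limit $\gamma$ to exist. Second, it includes $\beta=1$, $\gamma=0$. That case belongs to the theorem, but the proof of Matsushima's Lemma 7 chooses $\tilde\varepsilon<1$ with $\varepsilon^{\gamma}\tilde\varepsilon^{1-\gamma}>1$, which is impossible when $\gamma=0$.

The closest earlier work is Matsushima (1998b) itself, and we know of no other proof of the theorem. The model, the theorem and the threshold in our Proposition 2 are his. Our balance equation and our computation of an $n$-th root have counterparts in his Lemmas 6 and 4, and both are derived afresh below. His earlier paper (1998a), of which we have seen only the abstract, also treats efficient Markov learning rules with reflecting barriers.

Balancing probability flows across a cut is a standard device; see Kelly (1979, Chapter 1). Related comparisons of stationary probabilities underlie the theory of learning with finite memory of Hellman and Cover (1970) and Cover and Hellman (1970). The persistence of pessimism through lack of sampling is the "hot stove effect" of Denrell and March (2001). What we add is the reduction of the theorem to the two inequalities of Lemma 3, and the uniform estimate of the second one.

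Sections 2 and 3 describe the model, and Section 4 states the theorem. Section 5 contains the entire proof. Section 6, which the proof does not use, removes the assumption on $\beta$.

# 2. Bandit Problem

In each period $t\ge1$, a decision maker sees an integer *context* $c(t)$ and then takes one of two actions. Lower contexts stand for a more cheerful atmosphere. The *safe* action pays $0$. The *uncertain* action pays $1$ with probability $p\in(0,1)$ and $-1$ otherwise, where $p$ is unknown to her. It is thus the better action when $p>\frac12$ and the worse one when $p<\frac12$.

All contexts and payoff draws are independent. Contexts have a common probability function $f$, with $f(c)>0$ for every integer $c$. The cumulative distribution
$$F(c)=\sum_{c'\le c}f(c')$$
is therefore positive and increasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.

# 3. Learning Rule

A *learning rule* is a pair of integers $\Gamma=(\underline x,\bar x)$ with $\underline x<0<\bar x$. The decision maker has a *state of mind* $x(t)\in\{\underline x,\dots,\bar x\}$, and she takes the uncertain action exactly when $c(t)\le x(t)$. Payoff $1$ raises the state by one and payoff $-1$ lowers it by one, unless the move would cross a barrier. In all other cases the state stays where it is. The state therefore moves

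- from $x<\bar x$ to $x+1$ with probability $pF(x)$,
- from $x>\underline x$ to $x-1$ with probability $(1-p)F(x)$.

This finite chain is irreducible, so it has a unique stationary distribution $g$. The long-run probability of the uncertain action is
$$\Lambda=\sum_{x=\underline x}^{\bar x}F(x)g(x).$$

A *sequence of learning rules* $\Gamma^\infty=(\Gamma_m)_{m\ge1}$ consists of rules $\Gamma_m=(\underline x_m,\bar x_m)$ with $\underline x_m\to-\infty$ and $\bar x_m\to+\infty$. Let $\Lambda_m$ be the value of $\Lambda$ under $\Gamma_m$.

**Definition:** $\Gamma^\infty$ is *efficient* with respect to $f$ if $\Lambda_m\to1$ for every $p\in(\frac12,1)$ and $\Lambda_m\to0$ for every $p\in(0,\frac12)$.

# 4. The Main Theorem

Put
$$n_m=\bar x_m-\underline x_m,\qquad \gamma_m=\frac{\bar x_m}{n_m}\in(0,1).$$
The *strength of confidence* is $\gamma=\lim_m\gamma_m$, when this limit exists. The index of the atmosphere is
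$$\beta=\lim_{c\to-\infty}\frac{F(c-1)}{F(c)}.$$
As in Matsushima (1998b), we assume that this limit exists, until Section 6. It lies in $[0,1]$. The following is his Theorem 2.

**Theorem 1:**

(i) *If $\beta=1$, every sequence of learning rules is efficient with respect to $f$.*

(ii) *If $0<\beta<1$, a sequence of learning rules is efficient with respect to $f$ if and only if $\gamma_m\to1$.*

# 5. Proof of the Main Theorem

Throughout this section $\beta>0$. Write $r=p/(1-p)$, so that $p>\frac12$ means $r>1$. We use $\beta$ only through the limit
$$\lim_{j\to+\infty}F(-j)^{1/j}=\beta. \tag{1}$$
This holds because $\frac1j\log\frac{F(-j)}{F(0)}$ is the average of the first $j$ terms of the sequence $\log\frac{F(-i-1)}{F(-i)}$, $i\ge0$, which converges to $\log\beta$.

The next proposition locates the value of $r$ at which long-run behavior switches. It is Matsushima's Proposition 5 for $\beta>0$.

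**Proposition 2:** *Suppose that $\beta>0$ and $\gamma_m\to\gamma$. Then*

(a) *$\Lambda_m\to0$ if $r\beta^{1-\gamma}<1$;*

(b) *$\Lambda_m\to1$ if $r\beta^{1-\gamma}>1$.*

**Proof of Theorem 1:** First let $\gamma_m\to\gamma$. If $\beta=1$ or $\gamma=1$, then $\beta^{1-\gamma}=1$, and Proposition 2 is the statement of efficiency. Otherwise $\beta^{1-\gamma}<1$, so (a) applies to some $r>1$ and efficiency fails.

The general case follows because $(\gamma_m)$ is bounded. If $\beta=1$, every subsequence has a further subsequence on which $\gamma_m$ converges. That subsequence is efficient, and hence so is the whole sequence. If $\beta<1$ and $\gamma_m\not\to1$, some subsequence has a limit $\gamma<1$, and efficiency fails along it. **Q.E.D.**

It remains to prove Proposition 2. The following lemma bounds the long-run probability of each action under a single rule.

**Lemma 3:** *For every rule $(\underline x,\bar x)$, with $n=\bar x-\underline x$,*
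$$\Lambda\le F(\underline x)\sum_{k=0}^{n}r^{k}, \tag{2}$$
$$1-\Lambda\le\sum_{k=0}^{n}r^{-k}\left(\frac1{F(\bar x-k)}-1\right). \tag{3}$$

**Proof:** Let $h(x)=F(x)g(x)$. For $x<\bar x$, stationarity equates the probabilities of leaving and entering $\{\underline x,\dots,x\}$. This gives $p\,h(x)=(1-p)\,h(x+1)$, that is, $h(x+1)=r\,h(x)$. Since $h\le F\le1$,
$$h(\underline x+k)\le r^kF(\underline x)\quad\text{and}\quad h(\bar x-k)\le r^{-k}\qquad(0\le k\le n).$$
Insert the first bound into $\Lambda=\sum_x h(x)$, and the second into $1-\Lambda=\sum_x h(x)\bigl(\frac1{F(x)}-1\bigr)$. **Q.E.D.**

Each inequality gives one half of the proposition.

**Proof of Proposition 2:** (a) If $r<1$, then (2) gives $\Lambda_m\le F(\underline x_m)/(1-r)\to0$. If $r\ge1$, it gives
$$\Lambda_m\le(n_m+1)\,r^{n_m}F(\underline x_m).$$
Since $-\underline x_m=(1-\gamma_m)n_m\to+\infty$, (1) shows that the $n_m$-th root of the right side tends to $r\beta^{1-\gamma}<1$. Hence $\Lambda_m\to0$.

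(b) For fixed $k$, the $k$-th term of (3) tends to $0$, because $F(\bar x_m-k)\to1$. The terms are nonnegative, and we set them equal to $0$ for $k>n_m$. By dominated convergence for series, it suffices to bound them, for all large $m$, by one summable sequence in $k$.

Choose $b\in(0,\beta)$ and $\alpha>1-\gamma$ with $rb^{\alpha}>1$. By (1), there is a constant $C$ such that $1/F(-j)\le Cb^{-j}$ for all integers $j\ge0$. For all large $m$ we have $1-\gamma_m\le\alpha$, and then, for $0\le k\le n_m$,
$$\bar x_m-k=\gamma_mn_m-k\ \ge\ -(1-\gamma_m)k\ \ge\ -\alpha k.$$
As $\bar x_m-k$ is an integer, $F$ is increasing and $b<1$,
$$\frac{r^{-k}}{F(\bar x_m-k)}\le\frac{r^{-k}}{F(-\lfloor\alpha k\rfloor)}\le C\,(rb^{\alpha})^{-k}.$$
The right side is summable and does not depend on $m$. Hence $1-\Lambda_m\to0$. **Q.E.D.**

# 6. Discussion: Arbitrary Atmosphere

Theorem 1 is silent when $\beta=0$ or when the limit defining $\beta$ does not exist. Lemma 3 uses neither the existence nor the value of $\beta$, and it leads to a criterion covering these cases too. Define
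$$\theta_m=\min_{0\le k\le n_m}F(\bar x_m-k)^{1/(k+1)}.$$
This number is close to one when the probability of experimenting falls off only at a small exponential rate with the distance from the upper barrier.

**Proposition 4:** *For every $f$ with full support on the integers, a sequence of learning rules is efficient with respect to $f$ if and only if $\theta_m\to1$.*

**Proof:** For $r<1$, (2) always gives $\Lambda_m\to0$, so only $r>1$ matters.

Suppose that $\theta_m\to1$. Fix $r>1$ and $b\in(1/r,1)$. For all large $m$ we have $\theta_m\ge b$, so the $k$-th term of (3) is at most $b^{-1}(rb)^{-k}$. Dominated convergence gives $\Lambda_m\to1$ as before.

Conversely, suppose that $\theta_m\le b<1$ along a subsequence, and let $k_m$ attain the minimum. Then $F(\bar x_m-k_m)\le b^{k_m+1}\le b$. Thus $\bar x_m-k_m$ is bounded above, and $k_m\to+\infty$ along the subsequence. Choose $r\in(1,1/b)$. Let $h_m$ be the geometric sequence from the proof of Lemma 3 for the rule $\Gamma_m$. Since $h_m\le F$,
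$$\Lambda_m\le\frac{r}{r-1}\,h_m(\bar x_m)=\frac{r}{r-1}\,r^{k_m}h_m(\bar x_m-k_m)\le\frac{r}{r-1}\,(rb)^{k_m}\to0$$
along the subsequence. Efficiency therefore fails. **Q.E.D.**
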